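\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{\textbf{Swiveled R\'enyi entropies and two-player games}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dupuis and Wilde obtained ordered R\'enyi generalizations of the conditional mutual information by optimizing over ``swivels,'' which are unitaries commuting with the marginals of a state. We show that this optimization can encode the value of any two-player projection game. The two swivels act as the players, and an uncorrelated ancilla appended to the conditioning system acts as their entanglement. Consequently, for every fixed $\eps\in(0,1/2)$, it is NP-hard to tell whether some swiveled Petz map recovers an explicitly given state with fidelity at least $1-\eps$ or all of them have fidelity at most $\eps$. With ancillas of unbounded dimension the same question is undecidable. At every finite rational order covered by the ordering theorems of Dupuis and Wilde, no polynomial-time computable quantity is equivalent to the swiveled entropy, even up to an arbitrary dimension-independent function, unless $\mathrm{P}=\mathrm{NP}$. At the same orders, no algorithm computes the ancilla-stabilized entropy to within any additive constant. The height of the discontinuity at $\alpha=1$ is hard in the same two senses.
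\end{abstract}

\section{Introduction}

In 1973, Lieb and Ruskai proved that the conditional mutual information
\begin{equation}
I(A;B|C)_\rho\equiv H(AC)_\rho+H(BC)_\rho-H(C)_\rho-H(ABC)_\rho
\end{equation}
is non-negative \cite{LR73}. It vanishes exactly when the Petz map $\mathcal{P}(\cdot)\equiv\rho_{AC}^{1/2}\rho_C^{-1/2}(\cdot)\rho_C^{-1/2}\rho_{AC}^{1/2}$ takes $\rho_{BC}$ to $\rho_{ABC}$ \cite{Pet86}. Fawzi and Renner found an approximate version of this statement, in which a unitary acts on each side of the Petz map \cite{FR15}. Wilde showed that these unitaries can be taken to be imaginary powers of the marginals \cite{Wil15}.

Dupuis and Wilde turned such unitaries into a method for defining R\'enyi quantities \cite{DW16}. They inserted a unitary $V$ commuting with $\rho_C$ and a unitary $W$ commuting with $\rho_{AC}$ into the R\'enyi conditional mutual informations of \cite{BSW15}, and optimized over both. The resulting families $I'_\alpha$ and $\widetilde I'_\alpha$ are non-decreasing in $\alpha$, and they generally jump at $\alpha=1$. Their extreme members describe the swiveled Petz maps
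\begin{equation}
\mathcal{R}^{V,W}(\cdot)\equiv W\,\mathcal{P}\big(V(\cdot)V^\dag\big)W^\dag .
\end{equation}
For example, let $F_{\rm sw}(\rho)\equiv\max_{V,W}F(\rho_{ABC},\mathcal{R}^{V,W}(\rho_{BC}))$, where $F$ is the fidelity. Then
\begin{equation}
-\log F_{\rm sw}(\rho)\leq I(A;B|C)_\rho\leq\max_{V,W}D_2\big(\rho_{ABC}\big\Vert\mathcal{R}^{V,W}(\rho_{BC})\big),\label{eq:DW}
\end{equation}
where $D_2(\rho\Vert\sigma)\equiv\log\Tr\{\rho^2\sigma^{-1}\}$ and the upper bound is for positive definite states \cite[Corollary~17]{DW16}.

Later work replaced the optimization by an explicit average over rotations \cite{JRSWW18,SBT17}. Recently, Rubboli, Arqand, and Wilde sharpened the averaged bounds, using a log-Euclidean R\'enyi conditional mutual information that is ordered and continuous at $\alpha=1$ \cite{RAW26}. Each of these inequalities controls an optimized quantity from one side. One may ask whether they can be improved until they determine it, at least qualitatively. Is there a tractable quantity that is small exactly when some swiveled Petz map recovers the state well, or exactly when all of them do?

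There are reasons to expect so. The best fidelity over \emph{all} recovery channels is the value of a semi-definite program \cite{BT16}. Its known hardness concerns states of exponential dimension described by circuits \cite{CHM16}. Bilinear optimization over two unitaries is NP-hard, but it has an efficient approximation within a factor of two \cite{NRV14}, and this factor is optimal \cite{BRS17}. These are the closest results known to us, and we are not aware of an earlier computational lower bound for the swiveled quantities. We show here that, unless $\mathrm{P}=\mathrm{NP}$, the answer to the question is no.

\section{Summary of results}

Our main results, Theorems~\ref{thm:below} and \ref{thm:above}, convert a two-player projection game into a tripartite state whose swiveled R\'enyi entropies reveal the value of the game. The fidelity is the simplest example. Given a game with classical value $\omega_1$ and an error $\eps>0$, we construct a state such that
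\begin{equation}
\omega_1^2-\eps\leq F_{\rm sw}(\rho)\leq\omega_1+\eps .\label{eq:example}
\end{equation}
The system $B$ is classical, and the non-zero eigenvalues of $\rho_{AC}$ and of $\rho_C$ are simple, so the swivels only apply phases. If an independent maximally mixed system is appended to $C$, the swivels can also play entangled strategies. No independent ancilla, maximally mixed or not, lets them do appreciably better than entangled players.

Theorem~\ref{thm:hard} and its corollaries draw the following consequences. They hold for $I'_\alpha$ with rational $\alpha\in[0,1)\cup(1,2]$ and for $\widetilde I'_\alpha$ with rational $\alpha\in[1/2,1)\cup(1,\infty)$.
\begin{itemize}
\item It is NP-hard to distinguish a value of at most $c+\eps$ from a value of at least $c+1/\eps$. Here $c=0$ for $I'_0$, for $\widetilde I'_{1/2}$, and for all $\alpha>1$. For the remaining orders $c=(\log 2)/(1-\alpha)$, which becomes $c=0$ if one uses the recently announced Unique Games Theorem \cite{Ope26}.
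\item The swiveled entropies can be made invariant under appending ancillas by optimizing over the ancilla. The resulting quantities cannot be computed to within any additive constant.
\item It is NP-hard to tell whether the jump at $\alpha=1$ is at most $\eps$ or at least $1/\eps$, even for states with $I(A;B|C)_\rho\leq\eps$.
\end{itemize}
Thus, unless $\mathrm{P}=\mathrm{NP}$, neither inequality in \eqref{eq:DW} can be given a dimension-independent converse by putting another efficiently computable quantity in the middle. The NP-hardness extends to the swiveled relative entropy differences of \cite{DW16}, and to the best fidelity of the one-parameter rotated Petz maps of \cite{Wil15}.

The proofs adapt three known ideas. Extracting a strategy from squared Fourier coefficients goes back to H\aa stad \cite{Has01}; see \cite{TV25} for an operator-valued version. We hide the consumption of a register in a reservoir of random length, as in embezzlement \cite{vDH03,LTW13}. We hide one special register among many uniform ones, as in the convex split lemma \cite{ADJ17}. A link between maximally mixed ancillas and the Connes embedding problem was found earlier, for factorizable channels, by Haagerup and Musat \cite{HM15}.

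Section~\ref{sec:prelim} fixes notation and states the results on games that we use. Section~\ref{sec:strategies} translates between swivels and strategies. Section~\ref{sec:values} contains the constructions for $\alpha<1$, for $\alpha>1$, and for the jump. Section~\ref{sec:hard} derives the lower bounds, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Swiveled entropies and norms}

Hilbert spaces are finite-dimensional and logarithms are natural. Powers are taken on the support, so that $0^0=0$. We write $\Vert\cdot\Vert_p$ for the Schatten norms and $F(\rho,\sigma)\equiv\Vert\sqrt\rho\sqrt\sigma\Vert_1^2$, and we omit identity factors. The Araki--Lieb--Thirring inequality \cite{Ara90} states that for $X,Y\geq0$,
\begin{equation}
\Tr\{(Y^{1/2}XY^{1/2})^\beta\}\geq\Tr\{X^\beta Y^\beta\}\qquad\text{if }0<\beta\leq1,\label{eq:ALT}
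\end{equation}
and that the reverse inequality holds if $\beta\geq1$.

A second parameter lets us treat both families of \cite{DW16} together.

\begin{definition}
An \emph{admissible order} is a rational pair $(\alpha,\beta)$ such that either $\beta=1$ and $\alpha\in[0,1)\cup(1,2]$, or $\beta=\alpha\in[1/2,1)\cup(1,\infty)$. Put $s\equiv(1-\alpha)/\beta$ and
\begin{equation}
Q_{\alpha,\beta}(\rho)\equiv\max_{V,W}\left\Vert\rho_{BC}^{s/2}\,V\rho_C^{-s/2}\rho_{AC}^{s/2}\,W\rho_{ABC}^{\alpha/2\beta}\right\Vert_{2\beta}^{2\beta},\qquad I_{\alpha,\beta}(\rho)\equiv\frac{\log Q_{\alpha,\beta}(\rho)}{\alpha-1}.\label{eq:Q}
\end{equation}
Here $V$ is a unitary on $C$ commuting with $\rho_C$, and $W$ is a unitary on $AC$ commuting with $\rho_{AC}$.\footnote{The swivels do not act on $B$, as is required for $\mathcal{R}^{V,W}$ to be a map from $C$ to $AC$. Corollary~\ref{cor:variants} treats the relative entropy differences, whose swivels may act on the whole system.}
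\end{definition}

Thus $I_{\alpha,1}=I'_\alpha$ and $I_{\alpha,\alpha}=\widetilde I'_\alpha$ are the quantities of \cite[Definition~13]{DW16}, and $F_{\rm sw}=Q_{1/2,1/2}^2$. The lowest orders of the two families are those with $\alpha+\beta=1$. We denote the jump by
\begin{equation}
J(\rho)\equiv\lim_{\alpha\searrow1}I'_\alpha(A;B|C)_\rho-\lim_{\alpha\nearrow1}I'_\alpha(A;B|C)_\rho .
\end{equation}

For a state $\tau$ of an ancilla $C'$, we regard $\rho\otimes\tau$ as a state with conditioning system $CC'$. Define the \emph{stabilized} quantities
\begin{equation}
I^{\rm st}_{\alpha,\beta}(\rho)\equiv\frac{1}{\alpha-1}\log\sup_\tau Q_{\alpha,\beta}(\rho\otimes\tau),\qquad J^{\rm st}(\rho)\equiv\sup_\tau J(\rho\otimes\tau),
\end{equation}
where $\tau$ ranges over states of all finite dimensions. Since $Q_{\alpha,\beta}(\rho\otimes\tau)\geq Q_{\alpha,\beta}(\rho)$, the quantity $I^{\rm st}_{\alpha,\beta}$ is unchanged by appending an ancilla, just as $I(A;B|C)$ is. Swivels preserve supports, so we may always restrict $C'$ to the support of $\tau$.

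\subsection{Two-player games}

A game consists of a rational distribution $\mu(x,y)$ on pairs of questions, with positive marginals, and a predicate $w(x,y,a,b)\in\{0,1\}$ on questions and answers. It is a \emph{projection game} if for every $(x,y,b)$ at most one $a$ wins. It is \emph{$m$-to-one} if, in addition, for every $(x,y,a)$ at most $m$ answers $b$ win. One-to-one games are called unique games.

A \emph{strategy of dimension $k$} consists of POVMs $\{\mathsf A^x_a\}_a$ and $\{\mathsf B^y_b\}_b$ on $\mathbb{C}^k$. It produces the correlation
\begin{equation}
p(a,b|x,y)=\tfrac1k\Tr\{\mathsf A^x_a\mathsf B^y_b\},
\end{equation}
which the players can realize with a maximally entangled state. The strategy is \emph{projective} if all these operators are projections. For any payoff function $\Phi$, write
\begin{equation}
\langle p,\Phi\rangle\equiv\sum_{x,y,a,b}\mu(x,y)\,p(a,b|x,y)\,\Phi(x,y,a,b).
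\end{equation}
The \emph{value} of the strategy is $\langle p,w\rangle$, and $\omega_k$ is the largest value in dimension at most $k$. In particular, $\omega_1$ is the classical value, and a projective strategy attains it. Adding answers that always lose does not change $\omega_k$. We will use such answers to balance a projection.

\begin{lemma}\label{lem:pad}
Let $|\Sigma_1|=q$ and $|\Sigma_2|=mq$. Suppose that distributions $\pi(\cdot|b)$ on $\Sigma_1$ are prescribed for at most half of the $b\in\Sigma_2$, and that together they give weight $n_a\leq m$ to each $a$. Then the remaining distributions can be chosen with entries at most $2/q$, in such a way that $\pi$ maps the uniform distribution to the uniform distribution.
\end{lemma}

\begin{proof}
There are $mq-\sum_{a}n_{a}\geq mq/2$ remaining values of $b$. For each of them put $\pi(a|b)=(m-n_a)/(mq-\sum_{a'}n_{a'})$. Then $\sum_b\pi(a|b)=m$ for every $a$.
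\end{proof}

\subsection{Hardness of game values}

We use the following known results, valid for every sufficiently small rational $\eps>0$.
\begin{enumerate}
\item[(G1)] For projection games with answer sets of a size depending only on $\eps$, it is NP-hard to distinguish $\omega_1=1$ from $\omega_1\leq\eps$ \cite{AS98,ALMSS98,Raz98}.
\item[(G2)] For unique games with answer sets of a size depending only on $\eps$, it is NP-hard to distinguish $\omega_1\geq1/2-\eps$ from $\omega_1\leq\eps$ \cite{DKKMS18,KMS23}. The Unique Games Theorem, announced in the preprint \cite{Ope26}, replaces $1/2-\eps$ by $1-\eps$. We use the latter only where we say so.
\item[(G3)] From a Turing machine one can compute a projection game with the following property. If the machine halts, some projective strategy has value one. Otherwise $\omega_k\leq\eps$ for all $k$.
\end{enumerate}
Statement (G3) is a form of $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY20}. That theorem gives a game with a perfect finite-dimensional oracularizable strategy if the machine halts, and with entangled value at most $1/2$ otherwise. The associated projection game keeps a perfect projective strategy in the first case and has entangled value at most $\sqrt3/2$ in the second \cite[Lemmas~2.6 and 2.7]{TV25}. Parallel repetition then reduces the latter value exponentially, at a rate independent of the game \cite[Theorem~1]{DSV15}.

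States are given to algorithms as explicit matrices with rational entries. When we say that a state can be \emph{constructed} from a game, we mean that an algorithm outputs such a matrix, and that it runs in polynomial time once the answer sets, the order, and the other numerical parameters are fixed.

\section{Swivels as strategies}\label{sec:strategies}

\subsection{States built from classical data}

\begin{definition}\label{def:template}
A \emph{template} consists of two groups $G_1,G_2$, each a power of $\mathbb{Z}_2$, and the following rational data:
\begin{itemize}
\item a distribution $\mu(x,y)$ with positive marginals;
\item for each $(x,y)$, a joint distribution of $(g,h)\in G_1\times G_2$ with uniform marginals, whose expectation we denote by $\E_{xy}$;
\item functions $t_0,\dots,t_n:G_1\to[0,1]$ with $\sum_zt_z=1$ and $t_0>0$.
\end{itemize}
We put $u_z(y,h)\equiv\E[t_z(g)\,|\,y,h]$.
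\end{definition}

Let $\mathcal{H}$ and $\mathcal{K}$ have orthonormal bases $|x,g\rangle$ and $|y,h\rangle$, and identify functions with operators diagonal in these bases. Put $\sigma\equiv\sum_{x,g}\mu(x)|G_1|^{-1}\proj{x,g}$. Let $\N$ be the channel that measures $(x,g)$ and prepares $|y,h\rangle$ with its conditional probability, and let $U$ be an isometric extension of $\N$. Then $\N(\sigma t_z)=\N(\sigma)u_z$.

The \emph{Fourier bases} of $\mathcal{H}$ and $\mathcal{K}$ consist of the vectors $|x,\chi\rangle$ and $|y,\chi\rangle$, where $|\chi\rangle$ is a normalized character of the relevant group. Both $\sigma$ and $\N(\sigma)$ are Fourier-diagonal. We will perturb them so that the Fourier bases become their only eigenbases.

Call positive definite states $\hat\sigma$ on $\mathcal{H}$ and $\hat\sigma_C$ on $\mathcal{K}$ a \emph{generic pair} if they are Fourier-diagonal and their spectra are obtained by normalizing two lists of integers greater than one, all of which are pairwise coprime. The logarithms of such integers are linearly independent over $\mathbb{Q}$. By Kronecker's theorem, for either choice of sign,
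\begin{equation}
\{(\hat\sigma^{i\theta},\hat\sigma_C^{\pm i\theta}):\theta\in\mathbb{R}\}\ \text{is dense, up to phases, among pairs of Fourier-diagonal unitaries.}\label{eq:dense}
\end{equation}

Given $\tau$, call a pair of unitaries $(V,W)$ \emph{allowed} if $V$ commutes with $\hat\sigma_C\otimes\tau$ and $W$ commutes with $\hat\sigma\otimes\tau$. For such a pair, and for non-negative functions $f(g)$ and $f'(y,h)$, define
\begin{align}
\mathcal{E}(f,f')&\equiv\Tr\big\{f'\,V\N\big(W(\sigma f\otimes\tau)W^\dag\big)V^\dag\big\},\\
R_z&\equiv\left\Vert u_z^{s/2}\,VUW(\sigma t_z^\alpha\otimes\tau)^{1/2\beta}\right\Vert_{2\beta}^{2\beta},\qquad R_{\alpha,\beta}\equiv\sum_zR_z .
\end{align}
When $\beta=1$ we have $R_z=\mathcal{E}(t_z^\alpha,u_z^{1-\alpha})$.

\begin{lemma}\label{lem:realize}
Fix an admissible order and $\eps>0$. Consider a template, with all $u_z>0$ if $\alpha>1$. In time polynomial in its description one can compute a generic pair and a rational state $\rho_{ABC}$, with $B$ a classical register holding $z$, such that $\rho_C=\hat\sigma_C$, the marginal $\rho_{AC}$ is an isometric image of $\hat\sigma$, and
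\begin{equation}
\Big|Q_{\alpha,\beta}(\rho\otimes\tau)-\max_{(V,W)\ \mathrm{allowed}}R_{\alpha,\beta}\Big|\leq\eps\qquad\text{for every }\tau .
\end{equation}
\end{lemma}

The state is a small perturbation of $\sum_z\proj{z}_B\otimes U\sigma t_zU^\dag$, where $C=\mathcal{K}$ and $A$ is the environment of $\N$. The proof is in Appendix~\ref{app:aux}.

\subsection{From swivels to strategies}

Let the players answer with group elements $\ba\in G_1$ and $\bb\in G_2$, and consider the payoff
\begin{equation}
\Phi[f,f'](x,y,\ba,\bb)\equiv\E_{xy}\big[f(g+\ba)f'(y,h+\bb)\big].
\end{equation}
The next lemma shows that swivels can earn no more than a strategy does, apart from the payoff of uniformly random answers.

\begin{lemma}\label{lem:sound}
Let $\tau$ have dimension $k$ and let $(V,W)$ be allowed. There is a convex combination $p$ of strategies of dimension at most $k$ such that, for all $f,f'\geq0$,
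\begin{equation}
\mathcal{E}(f,f')\leq\langle p,\Phi[f,f']\rangle+\max_{x,y}\E_{\ba,\bb}\,\Phi[f,f'](x,y,\ba,\bb),\label{eq:sound}
\end{equation}
where $\ba$ and $\bb$ are independent and uniform in the last term.
\end{lemma}

\begin{proof}
Conjugating both $V$ and $W$ by $\tau^{i\theta}$ does not change $\mathcal{E}$, because $\N$ and $f'$ do not act on the ancilla and $\tau$ is invariant. Since the pair is allowed,
\begin{equation}
\tau^{i\theta}W\tau^{-i\theta}=\hat\sigma^{-i\theta}W\hat\sigma^{i\theta},\qquad\tau^{i\theta}V\tau^{-i\theta}=\hat\sigma_C^{-i\theta}V\hat\sigma_C^{i\theta}.
\end{equation}
By \eqref{eq:dense} and continuity, $\mathcal{E}$ is unchanged if $W$ and $V$ are conjugated by any two Fourier-diagonal unitaries. We average over independent, uniformly random choices of these.

Write $W=\sum_{i,j}|i\rangle\langle j|\otimes W_{ij}$ in the Fourier basis. The average turns the channel $W(\cdot)W^\dag$ into $\mathcal{W}_0+\mathcal{W}_1$. Here $\mathcal{W}_0$ has the single Kraus operator $W_0\equiv\sum_j\proj{j}\otimes W_{jj}$, and $\mathcal{W}_1$ has the Kraus operators $|i\rangle\langle j|\otimes W_{ij}$ with $i\neq j$. Define $V_0$, $\mathcal{V}_0$, and $\mathcal{V}_1$ in the same way. Then
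\begin{equation}
\mathcal{E}(f,f')=\Tr\{f'\,(\mathcal{V}_0\circ\N\circ\mathcal{W}_0)(\sigma f\otimes\tau)\}+\Tr\{f'\,\mathcal{M}(\sigma f\otimes\tau)\},\label{eq:split}
\end{equation}
where $\mathcal{M}$ is the sum of the three compositions that contain $\mathcal{W}_1$ or $\mathcal{V}_1$. It is completely positive and does not increase the trace.

Consider the second term first. Let $\mathcal{D}$ denote dephasing in the Fourier basis of $\mathcal{H}$ or of $\mathcal{K}$. It commutes with $\mathcal{W}_0$ and $\mathcal{V}_0$, and it is absorbed on either side by $\mathcal{W}_1$ and $\mathcal{V}_1$. Also $\mathcal{D}\circ\N=\N\circ\mathcal{D}$. Indeed, since $g$ and $h$ are each uniform given $(x,y)$, both channels measure $x$, discard $g$, draw $y$ from $\mu(\cdot|x)$, and prepare a uniform $h$. It follows that $\mathcal{M}=\mathcal{D}\circ\mathcal{M}\circ\mathcal{D}$. Now $\mathcal{D}(\sigma f)=(\E_gf)\,\sigma$, and $\mathcal{D}(f')$ is the function $\E_hf'(y,h)$ of $y$. The second term of \eqref{eq:split} is therefore at most $(\E_gf)\max_y\E_hf'(y,h)$, which is the last term of \eqref{eq:sound}.

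For the first term, note that each $W_{jj}$ is a contraction commuting with $\tau$. Denote it by $W^x_\chi$ when $j=(x,\chi)$. Let $T_\ba$ be the translation $|g\rangle\mapsto|g+\ba\rangle$. Since $\proj{\chi}=\E_\ba\,\chi(\ba)T_\ba$,
\begin{equation}
W_0=\sum_{x,\ba}\proj{x}\otimes T_\ba\otimes M^x_\ba,\qquad M^x_\ba\equiv\E_\chi\,\chi(\ba)W^x_\chi .
\end{equation}
Put $\mathsf A^x_\ba\equiv M^x_\ba M^{x\dag}_\ba$. Parseval's identity gives $\sum_\ba\mathsf A^x_\ba=\E_\chi W^x_\chi W^{x\dag}_\chi\leq I$. Expand $V_0$ likewise, with coefficients $L^y_\bb$, and put $\mathsf B^y_\bb\equiv L^{y\dag}_\bb L^y_\bb$, so that $\sum_\bb\mathsf B^y_\bb\leq I$. All these operators commute with $\tau$. The channel $\N$ reads and writes only diagonal blocks in the standard bases, and these blocks are
\begin{align}
\langle x,g|W_0(\sigma f\otimes\tau)W_0^\dag|x,g\rangle&=\frac{\mu(x)}{|G_1|}\sum_\ba f(g+\ba)\,\tau\mathsf A^x_\ba,\\
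\langle y,h|V_0^\dag f'V_0|y,h\rangle&=\sum_\bb f'(y,h+\bb)\,\mathsf B^y_\bb .
\end{align}
So the first term of \eqref{eq:split} equals $\langle p,\Phi[f,f']\rangle$ with $p(\ba,\bb|x,y)=\Tr\{\tau\mathsf A^x_\ba\mathsf B^y_\bb\}$. Complete each family to a POVM by adding its deficit to one outcome. This cannot decrease the payoff, which is non-negative. Restricting the POVMs to the eigenspaces of $\tau$ then expresses $p$ as the required convex combination.
\end{proof}

\subsection{From strategies to swivels}

Given a projective strategy $p$ of dimension $k$ with answers in $G_1$ and $G_2$, take $\tau=I/k$ and
\begin{equation}
W=\sum_{x,\ba}\proj{x}\otimes T_\ba\otimes\mathsf A^x_\ba,\qquad V=\sum_{y,\bb}\proj{y}\otimes T_\bb\otimes\mathsf B^y_\bb .\label{eq:honest}
\end{equation}
These operators are unitary. They are allowed because translations are Fourier-diagonal.

\begin{lemma}\label{lem:complete}
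The pair \eqref{eq:honest} satisfies $\mathcal{E}(f,f')=\langle p,\Phi[f,f']\rangle$. If $\beta\leq1$, it also satisfies $R_z\geq\langle p,\Phi_z\rangle$, where
\begin{equation}
\Phi_z(x,y,\ba,\bb)\equiv\E_{g}\Big[t_z(g+\ba)^\alpha\big(\E_{xy}[u_z(y,h+\bb)^s\,|\,g]\big)^\beta\Big].\label{eq:Phiz}
\end{equation}
\end{lemma}

\begin{proof}
The operators $W(\sigma f\otimes\tau)W^\dag$ and $\N^\dag(V^\dag f'V)$ are block diagonal in $(x,g)$. Their blocks are
\begin{equation}
\frac{\mu(x)}{k|G_1|}\sum_\ba f(g+\ba)\mathsf A^x_\ba\qquad\text{and}\qquad\sum_y\mu(y|x)\sum_\bb\E_{xy}[f'(y,h+\bb)\,|\,g]\,\mathsf B^y_\bb .
\end{equation}
This gives the first claim. For the second, call these operators $\xi$ and $Z$ when $f=t_z^\alpha$ and $f'=u_z^s$. By \eqref{eq:ALT},
\begin{equation}
R_z=\Tr\{(\xi^{1/2\beta}Z\xi^{1/2\beta})^\beta\}\geq\Tr\{\xi Z^\beta\}.
\end{equation}
By operator concavity, each block of $Z^\beta$ can only decrease when the power is moved inside the average over $y$. For fixed $y$ the $\mathsf B^y_\bb$ are orthogonal projections, so the power then acts on their coefficients. The result is $\langle p,\Phi_z\rangle$.
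\end{proof}

\section{Swiveled R\'enyi entropies as game values}\label{sec:values}

\subsection{Orders below one}

\begin{theorem}\label{thm:below}
Let $(\alpha,\beta)$ be admissible with $\alpha<1$, let $\eps>0$, and let $m$ be a power of two. From an $m$-to-one projection game one can construct a state $\rho_{ABC}$ such that, for all $k$,
\begin{align}
m^{\alpha+\beta-1}\,Q_{\alpha,\beta}(\rho\otimes\tau)&\leq\omega_k^\beta+\eps&&\text{for every $\tau$ of dimension $k$,}\\
m^{\alpha+\beta-1}\,Q_{\alpha,\beta}(\rho\otimes I/k)&\geq\nu-\eps&&\text{if a projective strategy of dimension $k$ has value $\nu$.}
\end{align}
\end{theorem}

The prefactor is one for unique games, and also for all projection games when $\alpha+\beta=1$. Taking $k=1$ and $\alpha=\beta=1/2$ gives \eqref{eq:example}.

The main obstacle is that $\rho_{BC}$ cannot be chosen freely. It must arise from $\rho_{ABC}$ through the same channel that referees the game. We therefore give the channel two modes. In mode $0$, which is the one used when no swivel is applied, it produces the marginal that we need. In mode $1$ its Petz map acts as the referee. To recover the state, both swivels have to flip the mode and then win.

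\medskip
\begin{proof}
The parameters are a large power of two $q$ and large integers $L$ and $n$. Embed the two answer sets in groups $\Sigma_1$ and $\Sigma_2$ of orders $q$ and $mq$, both powers of $\mathbb{Z}_2$. For each $(x,y)$, prescribe $\pi_{xy}(a|b)=1$ whenever $(a,b)$ wins, and apply Lemma~\ref{lem:pad}. Then
\begin{equation}
w(x,y,a,b)\leq\pi_{xy}(a|b)\leq w(x,y,a,b)+2/q .\label{eq:pi}
\end{equation}

\emph{One row.} Draw $h=(c,v_1,\dots,v_L)$ uniformly from $\mathbb{Z}_2\times\Sigma_2^L$. We call $c$ the mode. Draw $g\in\mathbb{Z}_2\times\Sigma_1\times\Sigma_2^L$ as follows:
\begin{equation}
g=\begin{cases}(0,a',v_1,\dots,v_L),\quad a'\text{ uniform},&\text{if }c=0,\\(1,a',v_2,\dots,v_L,v_{L+1}),\quad a'\sim\pi_{xy}(\cdot|v_1),\ v_{L+1}\text{ uniform},&\text{if }c=1.\end{cases}\label{eq:row}
\end{equation}
Since $\pi_{xy}$ preserves uniformity, $g$ is uniform. On $\Sigma_2^L$, let $\lambda_j(v)\equiv(mq)^j\,1[v_1=\dots=v_j=0]$, and put
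\begin{equation}
\lambda\equiv\frac1L\sum_{j=1}^L\lambda_j,\qquad\lambda'\equiv\frac1L\sum_{j=0}^{L-1}\lambda_j .
\end{equation}
Both functions have mean one, and both dominate $\frac1L\sum_{j=1}^{L-1}\lambda_j$. We have
\begin{equation}
\lambda(0,v_1,\dots,v_{L-1})=mq\,\lambda'(v),\qquad\E\big[\lambda^\alpha\lambda'^{\,1-\alpha}\big]\geq1-1/L .\label{eq:ladder}
\end{equation}
Define two further functions of mean one,
\begin{equation}
f(c,a',v)\equiv2q\,1[c=0,\ a'=0]\,\lambda(v),\qquad f'(c,v)\equiv2\cdot1[c=0]\,\lambda(v).
\end{equation}
The first line of \eqref{eq:row} gives $\E_{xy}[f(g)\,|\,h]=f'(h)$ for all $(x,y)$.

Let $\phi(x,y,\ba,\bb)$ be the right-hand side of \eqref{eq:Phiz} for one row, with $f$ and $f'$ in place of $t_z$ and $u_z$. Write $\ba=(c_1,a,\dots)$ and $\bb=(c_2,b,\dots)$. We claim that
\begin{equation}
\phi\leq m^{-\alpha}\,w(x,y,a,b)+2q^{\alpha-1}\qquad\text{when }\beta=1 .\label{eq:rowupper}
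\end{equation}
Let $\Omega$ be any event outside of which $f(g+\ba)f'(h+\bb)$ vanishes. H\"older's inequality gives
\begin{equation}
\phi\leq\E_{xy}[f(g+\ba)1_\Omega]^\alpha\ \E_{xy}[f'(h+\bb)1_\Omega]^{1-\alpha}.
\end{equation}
There are three cases.
\begin{itemize}
\item If $c_1\neq c_2$, then $\phi=0$, since $g$ and $h$ have the same mode.
\item If $c_1=c_2=0$, take $\Omega=\{c=0,\ a'=a\}$. The two expectations are $1$ and $1/q$.
\item If $c_1=c_2=1$, take $\Omega=\{c=1,\ a'=a,\ v_1=b\}$. Given any $g$ with $f(g+\ba)>0$, this event has probability $\pi_{xy}(a|b)/m$. Given any $h$ with $f'(h+\bb)>0$, it has probability $\pi_{xy}(a|b)$. These two numbers are therefore the two expectations.
\end{itemize}
Together with \eqref{eq:pi}, this proves \eqref{eq:rowupper}.

Next let $(a,b)$ be a winning pair, and take $\ba=(1,a,0,\dots,0)$ and $\bb=(1,b,0,\dots,0)$. Only $g=(1,a,v)$ contributes to $\phi$, and then $f(g+\ba)=2q\lambda(v)$. Given this $g$, with probability $1/m$ we have $h=(1,b,v_1,\dots,v_{L-1})$ and $f'(h+\bb)=2mq\lambda'(v)$. Otherwise $f'(h+\bb)=0$. Using $s\beta=1-\alpha$ and \eqref{eq:ladder}, we find for either value of $\beta$ that
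\begin{equation}
\phi=\frac1{2q}\,\E\Big[(2q\lambda)^\alpha\,m^{-\beta}(2mq\lambda')^{1-\alpha}\Big]\geq m^{1-\alpha-\beta}(1-1/L).\label{eq:rowlower}
\end{equation}

\emph{Many rows.} The template consists of $n$ rows $(g_1,h_1),\dots,(g_n,h_n)$ that are independent given $(x,y)$. With $S\equiv\sum_if(g_i)$, put
\begin{equation}
t_0\equiv\frac1{1+S},\qquad t_z\equiv\frac{f(g_z)}{1+S}\quad(1\leq z\leq n).
\end{equation}
Informally, $B$ points to one row that has density $f$. Since $1/(1+S)\leq1/n+|1-S/n|$,
\begin{equation}
\gamma\equiv\E t_0+\sum_{z\geq1}\E\Big|t_z-\frac{f(g_z)}n\Big|\leq\frac2n+3\,\E\Big|1-\frac Sn\Big|\leq\frac2n+3\sqrt{\frac{\max f}{n}} .
\end{equation}
By symmetry, $\E|nt_z-f(g_z)|\leq\gamma$ for every $z\geq1$. Taking conditional expectations gives $\E_h|nu_z(y,h)-f'(h_z)|\leq\gamma$ for every $y$.

The right-hand side of \eqref{eq:Phiz} is monotone and subadditive in each of the functions $t_z$ and $u_z$, because $\alpha,s,\beta\leq1$. By the inequalities of Jensen and H\"older it is at most $(\E t_z)^\alpha(\E_hu_z)^{1-\alpha}$. Hence $\Phi_0\leq\gamma$. Replacing $nt_z$ by $f(g_z)$ and then $nu_z$ by $f'(h_z)$, we also get
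\begin{equation}
\big|n\Phi_z(x,y,\ba,\bb)-\phi(x,y,\ba_z,\bb_z)\big|\leq e_n\qquad(z\geq1),\label{eq:plant}
\end{equation}
with $e_n=\gamma^\alpha+\gamma^{1-\alpha}$ if $\alpha>0$. If $\alpha=0$, the first replacement changes nothing, since $t_z$ and $f(g_z)$ have the same support, and we can take $e_n=\gamma$. In both cases $e_n\to0$ as $n\to\infty$.

\emph{Upper bound.} Let $\beta=1$ and apply Lemma~\ref{lem:sound} to each $R_z$. Keeping only the entries $a$ and $b$ of row $z$ turns a strategy for the template into a strategy for the game. Uniformly random answers win with probability at most $1/q$. Thus \eqref{eq:rowupper} and \eqref{eq:plant} give, for every allowed pair,
\begin{equation}
R_{\alpha,1}\leq m^{-\alpha}\omega_k+5q^{\alpha-1}+2e_n+2\gamma .\label{eq:petzupper}
\end{equation}
For $\beta=\alpha$, we factor
\begin{equation}
(\sigma t_z^\alpha\otimes\tau)^{1/2\alpha}=(\sigma t_z^{1-s}\otimes\tau)^{1/2}(\sigma t_z\otimes\tau)^{s/2}.
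\end{equation}
The direct sum over $z$ of the last factors has $(2/s)$-norm one, and $1/2\alpha=1/2+s/2$. H\"older's inequality therefore gives $R_{\alpha,\alpha}\leq(R_{1-s,1})^\alpha$. Now apply \eqref{eq:petzupper} at the order $1-s\in[0,1)$, and note that $\alpha(1-s)=2\alpha-1$.

\emph{Lower bound.} Given a projective strategy of value $\nu$, encode the answers $a$ and $b$ in every row as in \eqref{eq:rowlower}. Lemma~\ref{lem:complete} and \eqref{eq:plant} give
\begin{equation}
R_{\alpha,\beta}\geq m^{1-\alpha-\beta}(1-1/L)\,\nu-e_n .
\end{equation}

Choose $q$ and $L$ large, then $n$ large, and apply Lemma~\ref{lem:realize} with a sufficiently small error. These choices depend only on the order, $\eps$, $m$, and the sizes of the answer sets.
\end{proof}

\subsection{Orders above one}

For $\alpha>1$ we can place the game in a rare branch of a state whose conditional mutual information is small.

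\begin{theorem}\label{thm:above}
Let $(\alpha,\beta)$ be admissible with $\alpha>1$, and let $\eps,\Lambda>0$ be rational. From a projection game one can construct a state with $I(A;B|C)_\rho\leq\eps$ such that, for all $k$,
\begin{align}
Q_{\alpha,\beta}(\rho\otimes\tau)&\leq1+\Lambda\omega_k+\eps&&\text{for every $\tau$ of dimension $k$,}\\
Q_{\alpha,\beta}(\rho\otimes I/k)&\geq1+\Lambda\nu^\beta-\eps&&\text{if a projective strategy of dimension $k$ has value $\nu$.}
\end{align}
\end{theorem}

\begin{proof}
Exchange the names of the players, so that $a$ now determines the winning $b$. Let $m$ be a power of two larger than both answer sets, let $q$ be a large power of two, and let $\delta\in(0,1/2)$ and $\zeta\in(0,1/q)$ be rational. Embed the answers in groups $G_1$ and $G_2$ of orders $mq$ and $q$, leaving $0\in G_1$ unused.

Prescribe $\pi_{xy}(b|a)=1$ for winning pairs. Prescribe also $\pi_{xy}(\cdot|0)=r$, where $r(0)=\zeta$ and $r(h)=(1-\zeta)/(q-1)\in[1/q,2/q]$ for $h\neq0$. Complete $\pi_{xy}$ by Lemma~\ref{lem:pad}, so that again $w\leq\pi_{xy}\leq w+2/q$. In the template, $g$ is uniform, $h\sim\pi_{xy}(\cdot|g)$, and
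\begin{equation}
t_1(g)\equiv\delta\,1[g=0],\qquad t_0\equiv1-t_1 .
\end{equation}
Then $u_1(y,h)=\delta r(h)/m>0$, and both $t_0$ and $u_0$ lie in $[1-\delta,1]$. For any exponent $\kappa$,
\begin{equation}
\Phi[t_1^\alpha,u_1^\kappa](x,y,a,b)=\frac{\delta^\alpha}{mq}\sum_h\pi_{xy}(h|a)\Big(\frac{\delta\,r(h+b)}m\Big)^\kappa .\label{eq:rare}
\end{equation}
Put $\Lambda_0\equiv\delta^\alpha(mq)^{-1}(\delta\zeta/m)^{1-\alpha}$.

Let $\xi\equiv VUW(\sigma t_z^\alpha\otimes\tau)W^\dag U^\dag V^\dag$, so that $R_z=\Vert u_z^{s/2}\xi^{1/2\beta}\Vert_{2\beta}^{2\beta}$ and $\Tr\xi=\E t_z^\alpha$. Since $\beta\geq1$,
\begin{equation}
\mathcal{E}(t_z^\alpha,u_z^s)^\beta\,(\E t_z^\alpha)^{1-\beta}\leq R_z\leq\mathcal{E}(t_z^\alpha,u_z^{1-\alpha}).\label{eq:twosided}
\end{equation}
The upper bound is the reversed form of \eqref{eq:ALT}. The lower bound is H\"older's inequality for the $2$-norm of $(u_z^{s/2}\xi^{1/2\beta})\,\xi^{1/2-1/2\beta}$. For $z=0$ they give $(1-\delta)^\alpha\leq R_0\leq(1-\delta)^{1-\alpha}$.

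For $z=1$ and $\kappa=1-\alpha$, the term $h=b$ of \eqref{eq:rare} equals $\Lambda_0\pi_{xy}(b|a)$, and the other terms sum to at most $\delta(mq)^{\alpha-2}$. The average of $\pi_{xy}(b|a)$ over $b$ is $1/q$. Lemma~\ref{lem:sound} therefore gives
\begin{equation}
R_1\leq\Lambda_0(\omega_k+3/q)+2\delta(mq)^{\alpha-2}
\end{equation}
for every allowed pair. For the pair \eqref{eq:honest}, the term $h=b$ with $\kappa=s$ shows that $\mathcal{E}(t_1^\alpha,u_1^s)\geq\delta^\alpha(mq)^{-1}(\delta\zeta/m)^s\,\nu$. As $\E t_1^\alpha=\delta^\alpha/mq$, \eqref{eq:twosided} gives $R_1\geq\Lambda_0\nu^\beta$.

Choose $q$ large, then $\delta$ small, and then $\zeta$ so that $\Lambda_0$ is close to $\Lambda$. This is compatible with $\zeta<1/q$, because $\Lambda_0$ is proportional to $\delta\zeta^{1-\alpha}$. Now apply Lemma~\ref{lem:realize}. The classical bit $B$ equals one with probability at most $\delta$, so $I(A;B|C)_\rho\leq H(B)_\rho\leq\eps$ for small $\delta$.
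\end{proof}

\subsection{The jump at $\alpha=1$}

\begin{proposition}\label{prop:jump}
Let $\eps,\Lambda>0$ be rational. From a projection game one can construct a state with $I(A;B|C)_\rho\leq\eps$ such that, for $\tau$ and $\nu$ as in Theorem~\ref{thm:above},
\begin{equation}
J(\rho\otimes\tau)\leq\Lambda\omega_k+\eps,\qquad J(\rho\otimes I/k)\geq\Lambda\nu-\eps .
\end{equation}
\end{proposition}

\begin{proof}
Use the template from the preceding proof, with $\zeta$ still to be chosen. The associated state has $\rho_{BC}>0$. Fix $\tau$ and set $\beta=1$. The expression maximized in \eqref{eq:Q} is a finite sum of exponentials in $\alpha$, with coefficients continuous in the swivels. Uniformly in the swivels it equals $1+(\alpha-1)\ell+O((\alpha-1)^2)$, where
\begin{equation}
\ell=\Tr\{\rho_{ABC}(\log\rho_{ABC}-\log\rho_{AC})\}+\Tr\{(\log\rho_C-\log\rho_{BC})\,VW(\rho\otimes\tau)W^\dag V^\dag\}.
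\end{equation}
Hence $J(\rho\otimes\tau)=\max\ell-\min\ell$, as in \cite[Proposition~5]{DW16}. By Appendix~\ref{app:aux}, we can make $\ell$ as close as we like, uniformly in $\tau$ and the swivels, to
\begin{equation}
\sum_z\E[t_z\log t_z]+\sum_z\mathcal{E}(t_z,-\log u_z).\label{eq:ell}
\end{equation}
For fixed $m$ and $q$, we have $-\log u_0=O(\delta)$ and $-\log u_1=\log(1/\zeta)\,1[h=0]+O(\log(1/\delta))$. So \eqref{eq:ell} equals
\begin{equation}
\Lambda_1\,\mathcal{E}\big(mq\,1[g=0],\,1[h=0]\big)+O(\delta\log(1/\delta)),\qquad\Lambda_1\equiv\frac{\delta\log(1/\zeta)}{mq}.
\end{equation}
The payoff belonging to this $\mathcal{E}$ is $\pi_{xy}(b|a)$. By Lemmas~\ref{lem:sound} and \ref{lem:complete}, the maximum of $\mathcal{E}$ is at most $\omega_k+3/q$, and it is at least $\nu$ when $\tau=I/k$. Its minimum lies in $[0,\zeta]$, as $V=W=I$ shows. Choose $q$ large, then $\delta$ small, and then $\zeta$ so that $\Lambda_1$ is close to $\Lambda$. Note that $\zeta\to0$ as $\delta\to0$.
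\end{proof}

\section{Lower bounds}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Fix an admissible order and $\eps\in(0,1)$. Let $c=0$ if $\alpha>1$ or $\alpha+\beta=1$, and let $c=(\log2)/(1-\alpha)$ otherwise.
\begin{enumerate}
\item[(a)] It is NP-hard to distinguish $I_{\alpha,\beta}(\rho)\leq c+\eps$ from $I_{\alpha,\beta}(\rho)\geq c+1/\eps$. Given the Unique Games Theorem of \cite{Ope26}, this holds with $c=0$ at every admissible order.
\item[(b)] No algorithm computes $I^{\rm st}_{\alpha,\beta}(\rho)$ to within additive error $1/\eps$. If $\alpha>1$ or $\alpha+\beta=1$, no algorithm distinguishes $I^{\rm st}_{\alpha,\beta}(\rho)\leq\eps$ from $I^{\rm st}_{\alpha,\beta}(\rho)\geq1/\eps$.
\item[(c)] Among states with $I(A;B|C)_\rho\leq\eps$, it is NP-hard to distinguish $J(\rho)\leq\eps$ from $J(\rho)\geq1/\eps$, and the same problem for $J^{\rm st}$ is undecidable.
\end{enumerate}
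\end{theorem}

\begin{proof}
We use a sufficiently small $\eps'$ both in (G1)--(G3) and in the constructions. Parts (a) and the first half of (c) use $k=1$. The undecidability statements use all $k$.

Let $\alpha>1$. Apply Theorem~\ref{thm:above} to (G1) or (G3). Then $Q_{\alpha,\beta}$, or its supremum over ancillas, is at least $1+\Lambda-\eps'$ in one case and at most $1+(\Lambda+1)\eps'$ in the other. Choosing $\Lambda$ large and then $\eps'$ small proves (a) and (b). Proposition~\ref{prop:jump} gives (c) in the same way.

Let $\alpha<1$. Apply Theorem~\ref{thm:below} to (G1) or (G3), with $m$ at least the size of the answer sets. Then $m^{\alpha+\beta-1}Q_{\alpha,\beta}$, or its supremum over ancillas, is at least $1-\eps'$ in one case and at most $(\eps')^\beta+\eps'$ in the other. This proves (a) and (b) when $\alpha+\beta=1$. It also proves the first claim of (b) at the other orders, because $m$ is known and the ratio of the two bounds can be made arbitrarily large. For (a) at the other orders, use (G2) with $m=1$. The first bound becomes $1/2-2\eps'$, or $1-2\eps'$ with the Unique Games Theorem.
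\end{proof}

We can now answer the question from the introduction.

\begin{corollary}
Fix an admissible order. Let $K\geq0$ be a function on tripartite states. Suppose that for some non-decreasing $\psi:[0,\infty)\to[0,\infty)$ and all states,
\begin{equation}
I_{\alpha,\beta}(\rho)\leq\psi(K(\rho))\qquad\text{and}\qquad K(\rho)\leq\psi(I_{\alpha,\beta}(\rho)).
\end{equation}
If $K$ can be computed to within additive error one in polynomial time, then $\mathrm{P}=\mathrm{NP}$. If $\alpha>1$ or $\alpha+\beta=1$, and the inequalities hold with $I^{\rm st}_{\alpha,\beta}$ instead, then no algorithm computes $K$ to within additive error one.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:hard} with $1/\eps>\psi(\psi(c+1)+3)$. Then $K\leq\psi(c+1)$ in one case and $K>\psi(c+1)+3$ in the other.
\end{proof}

For recovery maps the statement takes the following form. Let $\mathcal{R}^\theta$ be the rotated Petz map, which has $V=\rho_C^{-i\theta}$ and $W=\rho_{AC}^{i\theta}$.

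\begin{corollary}
Fix $\eps\in(0,1/2)$. It is NP-hard to distinguish
\begin{equation}
\sup_{\theta\in\mathbb{R}}F\big(\rho_{ABC},\mathcal{R}^\theta(\rho_{BC})\big)\geq1-\eps\qquad\text{from}\qquad F_{\rm sw}(\rho)\leq\eps .
\end{equation}
No algorithm distinguishes the states with $F_{\rm sw}(\rho\otimes I/k)\geq1-\eps$ for some $k$ from those with $F_{\rm sw}(\rho\otimes\tau)\leq\eps$ for all $\tau$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:below} with $\alpha=\beta=1/2$ to (G1) and (G3). For the constructed states, \eqref{eq:dense} shows that the supremum over $\theta$ equals $F_{\rm sw}(\rho)$.
\end{proof}

The swiveled relative entropy differences $\Delta'_\alpha(\rho,\sigma,\N)$ and $\widetilde\Delta'_\alpha(\rho,\sigma,\N)$ are defined in \cite[Definition~4]{DW16}. For $\N=\Tr_A$ they are given by \eqref{eq:Q} with $\sigma$ and $\Tr_A\sigma$ in place of $\rho_{AC}$ and $\rho_C$, both in the product and in the conditions on the swivels.

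\begin{corollary}\label{cor:variants}
Theorem~\ref{thm:hard}(a) also holds for $\Delta'_\alpha$ and $\widetilde\Delta'_\alpha$. If $\alpha>0$, it holds for $I_{\alpha,\beta}$ on positive definite states, and hence for the right-hand side of \eqref{eq:DW}.
\end{corollary}

\begin{proof}
For the first claim, take the reference operator $\sum_z\kappa^z\proj{z}_B\otimes\rho_{AC}$, where $\kappa>0$ is smaller than every non-zero eigenvalue of $\rho_{AC}$ and $\rho_C$. Different values of $z$ then share no non-zero eigenvalue, and the powers of $\kappa$ cancel in the product. The only change is that each $z$ has its own pair of swivels. The upper bounds in Section~\ref{sec:values} apply Lemma~\ref{lem:sound} separately to each $z$, and the estimates of Appendix~\ref{app:aux} also hold term by term. So all the bounds remain valid.

For the second claim, mix $\rho_{ABC}$ with weight $\eta'$ of the maximally mixed state. This changes no eigenspace of $\rho_{AC}$ or $\rho_C$, and hence no swivel. The operator $\rho_{AC}^{s/2}\rho_{ABC}^{\alpha/2\beta}$ acquires a block proportional to $(\eta')^{1/2\beta}$ on the former kernel of $\rho_{AC}$. Its other block and the operator $\rho_{BC}^{s/2}\rho_C^{-s/2}$ obey the continuity estimates of Appendix~\ref{app:aux}. An $\eta'$ with polynomially many digits therefore preserves the gap. On positive definite states, $I'_2$ is the right-hand side of \eqref{eq:DW}.
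\end{proof}

\begin{remark}
The unbounded gaps for $I'_\alpha$ and for the fidelity need both swivels. Suppose that one swivel is fixed to the identity. Then $Q_{\alpha,1}$ is the maximum of a positive semi-definite quadratic form, and $Q_{1/2,1/2}$ is the maximum of the trace norm of a linear function. Each is thus the maximum of a bilinear form in two unitaries. Given the spectral projections of the relevant marginal, the algorithm of \cite{NRV14} approximates it within a constant factor.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The optimization that makes the swiveled R\'enyi entropies ordered is rich enough to play any projection game. At finite rational orders, this rules out every efficient and dimension-independent two-sided estimate of them, unless $\mathrm{P}=\mathrm{NP}$. Optimizing over an ancilla, which removes their dependence on uncorrelated systems, makes them uncomputable.

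Three questions remain. We have not treated the sandwiched order $\alpha=\infty$. For orders strictly between the lowest one and $\alpha=1$, we proved only that $I^{\rm st}_{\alpha,\beta}$ has no additive approximation, and we do not know whether an algorithm can recognize when it is close to zero. Finally, our states have simple but closely spaced eigenvalues, and we place no bound on the rotation parameter $\theta$. It would be interesting to know how the complexity changes if the swivels are required to act almost identically on eigenvectors with nearby eigenvalues.

\appendix

\section{Auxiliary proofs}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
Let $\eta\in(0,1)$ be a small rational number.

\emph{The generic pair.} Let $p_1,\dots,p_d$ list the eigenvalues of $\sigma$ and $\N(\sigma)$ in the Fourier bases. Choose a large integer $N$ and distinct positive integers $c_j$ such that $|c_j/N-p_j|+1/N\leq\eta p_j/10$. Following G\"odel's construction of coprime integers, put $M\equiv\prod_{i<j}|c_i-c_j|$ and $n_j\equiv1+c_jM$. A prime dividing both $n_i$ and $n_j$ would divide $(c_i-c_j)M$, hence $M$, and hence $1$. So the $n_j$ are pairwise coprime. Normalizing the two lists gives a generic pair whose eigenvalues are within a factor $1\pm\eta/3$ of the $p_j$. In particular,
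\begin{equation}
\hat\sigma\geq(1-\eta)\sigma,\qquad\hat\sigma_C\geq(1-\eta)\N(\hat\sigma).
\end{equation}

\emph{The state.} Put $\hat\rho_z\equiv(1-\eta)\sigma t_z$ for $z\geq1$, and $\hat\rho_0\equiv\hat\sigma-\sum_{z\geq1}\hat\rho_z\geq(1-\eta)\sigma t_0>0$. The map
\begin{equation}
\hat\N(\cdot)\equiv(1-\eta)\N(\cdot)+\big(\hat\sigma_C-(1-\eta)\N(\hat\sigma)\big)\Tr\{\cdot\}
\end{equation}
is a channel with $\hat\N(\hat\sigma)=\hat\sigma_C$. Let $\hat U$ be an isometric extension of it with environment $A$, and define
\begin{equation}
\rho_{ABC}\equiv\sum_z\proj{z}_B\otimes\hat U\hat\rho_z\hat U^\dag .
\end{equation}
Then $\rho_{AC}=\hat U\hat\sigma\hat U^\dag$ and $\rho_C=\hat\sigma_C$.

We can take $\hat U$ to be rational. Since characters take the values $\pm1$, the channel $\hat\N$ is a sum of maps $(a/b)K(\cdot)K^\dag$, with positive integers $a,b$ and integer matrices $K$. The binary expansion of $ab$ writes $a/b=ab/b^2$ as a sum of $O(1+\log ab)$ rational squares. This gives polynomially many rational Kraus operators.

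\emph{The estimate.} On the relevant supports, the swivels of $\rho\otimes\tau$ are exactly the allowed pairs, once $\mathcal{H}$ is identified with the range of $\hat U$. Move each swivel past the marginal with which it commutes. The expression maximized in \eqref{eq:Q} becomes
\begin{equation}
\sum_z\left\Vert\hat X_z\,V\hat UW\,(\hat Y_z\otimes\tau^{1/2\beta})\right\Vert_{2\beta}^{2\beta},\qquad\hat X_z\equiv\hat\N(\hat\rho_z)^{s/2}\hat\sigma_C^{-s/2},\qquad\hat Y_z\equiv\hat\sigma^{s/2}\hat\rho_z^{\,\alpha/2\beta}.
\end{equation}
Replacing $\hat X_z$, $\hat U$, and $\hat Y_z$ by $u_z^{s/2}$, $U$, and $(\sigma t_z^\alpha)^{1/2\beta}$ turns the term $z$ into $R_z$. Since $2\beta\geq1$ and $\Vert\tau^{1/2\beta}\Vert_{2\beta}=1$, the triangle and H\"older inequalities bound the effect of these replacements independently of $\tau$, $V$, and $W$. It remains to bound the three differences.

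The norms do not depend on the choice of isometric extensions, and these can be chosen so that $\Vert\hat U-U\Vert_\infty\leq\sqrt{2\eta}$. The operators $\hat\sigma$, $\hat\sigma_C$, $\hat\rho_z$, and $\hat\N(\hat\rho_z)$ are within $O(\eta)$ of $\sigma$, $\N(\sigma)$, $\sigma t_z$, and $\N(\sigma)u_z$. All the exponents lie in $[-1,1]$, and we treat them as follows.
\begin{itemize}
\item For an exponent $\kappa\in(0,1]$, use $\Vert X^\kappa-Y^\kappa\Vert_\infty\leq\Vert X-Y\Vert_\infty^\kappa$ \cite[Theorem~X.1.1]{Bha97}.
\item Negative exponents occur only for operators whose unperturbed versions are positive definite. Apply the same inequality to the inverses.
\item The exponent zero occurs only for $\hat\rho_z$, which has the same support as $\sigma t_z$.
\end{itemize}
Let $\Gamma\geq2$ bound the sizes of all sets in the template and the reciprocals of all its non-zero probabilities. For some $\kappa_0$ depending only on the order, the total error is at most $\Gamma^{\kappa_0}\eta^{1/\kappa_0}$ whenever this number is less than one. An $\eta$ with polynomially many digits therefore suffices, and so do $N$ and $M$ with polynomially many digits.
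\end{proof}

Finally, suppose that all $u_z>0$, as in Proposition~\ref{prop:jump}. For the state just constructed,
\begin{equation}
\ell=\sum_z\Tr\{\hat\rho_z(\log\hat\rho_z-\log\hat\sigma)\}+\sum_z\Tr\big\{\big(\log\hat\sigma_C-\log\hat\N(\hat\rho_z)\big)V\hat\N\big(W(\hat\rho_z\otimes\tau)W^\dag\big)V^\dag\big\}.
\end{equation}
The first sum is a difference of entropies, and it tends to $\sum_z\E[t_z\log t_z]$ as $\eta\to0$ by the Fannes inequality. In the second sum, the logarithms are taken of operators that are bounded away from zero, so their difference tends to $-\log u_z$ in operator norm. Moreover $\hat\rho_z\to\sigma t_z$ in trace norm and $\hat\N\to\N$ in diamond norm. Thus $\ell$ approaches \eqref{eq:ell} uniformly in $\tau$, $V$, and $W$, with an error of the same form as above.

\end{document}
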